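# Optimal Codes for In-order Streaming with Block-wise Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source streams packets over an erasure channel to one receiver that needs them in order, and it learns the erasures once every $d$ slots. We find optimal codes among all codes, linear or not, when packets are long enough to be split and arrivals and deadlines fall on block boundaries. Priority encoding with retransmission, which never mixes two packets, matches or beats the information backlog of any code on every sequence of per-block reception counts. For i.i.d. erasures and a deadline of $m$ blocks, this gives the exact trade-off between throughput and the exponent of late delivery as $d\to\infty$. The trade-off is the limiting value of an explicit game on $m$ backlogs. For arbitrary erasures, we ask how closely a zero-error code can follow immediate-feedback ARQ running at a fraction $1-\epsilon$ of its speed. For $d\ge2$ and $\epsilon\le1/3$, the least possible lag is
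$$\frac{\ln(1/\epsilon)-\ln\ln(1/\epsilon)}{\ln\big(d/(d-1)\big)}+O(d)$$
received slots. Linear codes on whole packets need a lag of order at least $d/\epsilon$ as $\epsilon\to0$.

## I. Introduction

### A. Motivation

Many applications can use a packet only after all earlier packets have arrived. With immediate feedback this requirement costs nothing, because automatic repeat request (ARQ) is then optimal on every erasure pattern. When acknowledgments come once every $d$ slots, the source must commit to a block without knowing how much of it will arrive. Redundancy that rescues an old packet in a bad block is wasted in a good one.

Joshi, Kochman and Wornell [1] posed the resulting design problem. They studied a family of linear codes and identified its best members for $d\le3$. They also observed that their trade-off does not approach the no-feedback trade-off as $d$ grows, because the delay is sent to infinity first. This leaves two questions. Which codes are best when no structure is imposed? And what can be achieved when the tolerable delay is only a few feedback periods?

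### B. Previous Work

The exponent of decoding error with respect to delay is understood at two extremes. Without feedback it obeys the sphere-packing bound [2], [3]. With immediate feedback, Sahai [3] derived the larger uncertainty-focusing bound and showed that the erasure channel attains it. Neither result determines the exponent when the feedback period is a constant fraction of the deadline.

Later work on in-order delivery designs and analyzes particular sliding-window codes [4]–[6]. Optimal streaming codes are known for several adversarial erasure models without feedback [7], [8]. In some of these models, coding across messages is unnecessary [7].

The codes that we prove optimal are not new. Priority encoding is due to Albanese et al. [9], and its optimality for a single block follows from [9], [10]. Taubman and Thie [11] combined it with retransmission of missing fragments for scalable video. Our converse uses the subset entropy inequality of Han [12], which also underlies the single-block results. To our knowledge, neither optimality over many blocks against all adaptive codes nor the two trade-offs below were known.

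### C. Our Contributions

We consider one receiver, with arrivals and deadlines on block boundaries. The packet length may be chosen as large as needed.

1. **Optimal codes.** For every $d$, each code is dominated in backlog by a priority encoding policy (Theorem 1). Any finite set of zero-error delivery guarantees stated in terms of reception counts therefore reduces to a linear program.

2. **Random erasures.** For i.i.d. erasures and a deadline of $m$ blocks, we characterize the best throughput at every exponent as $d\to\infty$ (Theorem 2). The answer is the limiting value of a game that does not involve $d$; it is not a closed form. For every $m\ge2$ it lies strictly below the immediate-feedback trade-off wherever the latter is positive.

3. **Arbitrary erasures.** For $d\ge2$ and $\epsilon\le1/3$, we determine within $O(d)$ the lag with which a zero-error code can follow ARQ at efficiency $1-\epsilon$ (Theorem 3). The lag grows logarithmically in $1/\epsilon$. For linear codes on whole packets it grows at least linearly.

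### D. Organization

Section II gives the model, and Section III identifies the optimal codes. Sections IV and V treat random and arbitrary erasures. Section VI concludes, and the Appendix contains the longer proofs.

## II. Preliminaries

### A. Source and Channel Model

The packets $s_1,s_2,\dots$ are independent uniform strings of $\ell$ bits. We measure sizes and entropies in packets. Each slot carries $\ell$ bits and is either received or erased.

Slots are grouped into blocks of length $d$. The first $A_k$ packets are available at the start of block $k$. The sequence $0=A_0\le A_1\le\cdots$ is known to both ends, and a stored stream has $A_1=\infty$.

### B. Feedback Model

The source learns the erasure pattern of each block when the block ends. A *code* sends in block $k$ any $d$ deterministic functions of $s_1,\dots,s_{A_k}$ and the earlier patterns. We write $r_k$ for the number of slots received in block $k$, and call $\mathbf r=(r_1,\dots,r_k)$ the *counts*.

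### C. Packet Delivery

Packet $s_u$ is delivered once $s_1,\dots,s_u$ are all decoded. We check delivery at the ends of blocks.

**Definition 1 (Backlog).** Given counts $\mathbf r$, draw the received slots of each block $i$ independently and uniformly among sets of size $r_i$. Let $Y^k$ be everything received in the first $k$ blocks, including the patterns. The backlog of a code is
$$h_{\mathbf r}(u)=H(s_1,\dots,s_u\mid Y^k).$$

The backlog is zero exactly when $s_u$ can be delivered on every pattern with counts $\mathbf r$.

### D. Throughput and Delay Metrics

**Definition 2 (Throughput-Exponent Trade-off).** Let slots be received independently with probability $p\in(0,1)$. A *generation* of $\lfloor Rd\rfloor$ packets arrives at the start of every block. Generation $k$ is *late* if the receiver's estimate of $s_1,\dots,s_{A_k}$ at the end of block $k+m-1$ is wrong. Let $P_{\rm late}$ be the upper limit, as $K\to\infty$, of the average probability of lateness over the first $K$ generations.

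The pair $(R,E)$ is achievable if there are codes with $P_{\rm late}\le e^{-d(E-o(1))}$ as $d\to\infty$. The length $\ell$ may depend on $d$. We write $C_m(E)$ for the supremum of the achievable $R$.

For arbitrary erasures we keep time with the clock $X_k=r_1+\dots+r_k$, where $X_0=0$. Put $\alpha=1-\epsilon$ and
$$\tau(u)=\max\Big\{X_j+\frac{u-A_j}{\alpha}\;:\;j\ge0,\ A_j<u\Big\}.\tag{1}$$
This is the clock time at which a first-in first-out server, working at $\alpha$ packets per received slot, finishes $s_u$. For $\alpha=1$ that server is ARQ with immediate feedback. Both ends know $\tau(u)$ when $s_u$ becomes available.

**Definition 3 (Lag).** A code has lag $w$ if, on every erasure pattern, it delivers each $s_u$ without error by the end of the first block with $X_k\ge\tau(u)+w$. Let $w^*(\epsilon,d)$ be the least integer lag attainable for every arrival sequence and every finite horizon. The length $\ell$ may depend on the horizon.

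For a stored stream, lag $w$ means that at least $\lfloor\alpha(X_k-w)\rfloor$ packets have been delivered after block $k$.

## III. Structure of Optimal Codes

### A. Spreading Policies

The source keeps an *outstanding string* for each packet, initially the packet itself.

**Definition 4 (Spreading Policy [9], [11]).** In each block the source selects pieces of the outstanding strings of available packets, and gives each piece a threshold $y\in\{1,\dots,d\}$. These choices depend only on past counts.

A piece of size $b$ is cut into $y$ fragments and expanded to $d$ fragments by a Reed–Solomon code. It thus takes a share $b/y$ of every slot, and the shares must sum to at most one. If $r\ge y$ slots arrive, the piece is removed. Otherwise it is replaced by $y-r$ of its erased fragments.

A piece therefore shrinks by $b\min(1,r/y)$. When the outstanding string of a packet is empty, the receiver recovers the packet by undoing the replacements in reverse order. The backlog of a policy at $u$ is the total outstanding size of $s_1,\dots,s_u$. We allow real sizes. Over a finite horizon, a policy with rational sizes is an actual code for a suitable $\ell$.

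Let $f$ be nondecreasing and concave on $[0,d]$ and linear between integers, with $f(0)=0$ and $f(1)\le1$. We call $f$ a *service curve*. Put $\delta_y=f(y)-f(y-1)$, $\delta_{d+1}=0$ and $b_y=y(\delta_y-\delta_{y+1})\ge0$. Then
$$\sum_y \frac{b_y}{y}=f(1)\le1,\qquad \sum_y b_y\min(1,r/y)=f(r).$$
To *use* $f$, queue the available outstanding strings in packet order, with padding at the end if needed. Give threshold 1 to the first $b_1$ units, threshold 2 to the next $b_2$ units, and so on.

**Lemma 1 (Backlog Update).** If $f$ is used and $r$ slots arrive, the first $h$ units of the queue shrink to
$$\Phi_f(h,r)=h-f(r)+\max_{z\ge r}\frac rz\,[f(z)-h]^+ .\tag{2}$$
Here $z$ ranges over the domain of $f$, and $\Phi_f(h,0)=h$.

*Proof.* Let $g(z)$ be the sum of $b\min(1,z/y)$ over the pieces behind the first $h$ units. The first $h$ units shrink by $f(r)-g(r)$, so we must show that $g(r)$ equals the maximum in (2).

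The ratio $g(z)/z$ is nonincreasing and $g(z)\ge[f(z)-h]^+$. Hence $g(r)$ is at least the maximum, which settles the case $g\equiv0$. Otherwise let $y$ be the smallest threshold behind the first $h$ units, and take $z=\max(r,y)$. Then $g(z)=f(z)-h$ and $g(r)/r=g(z)/z$. ∎

By (2), $\Phi_f$ is nonnegative, and it is nondecreasing and 1-Lipschitz in $h$. The proof applies to real $r$, and shows that $\Phi_f$ is also 1-Lipschitz in $r$.

### B. Optimality Among All Codes

**Theorem 1.** Fix $d$, the arrivals and any code. There is a spreading policy, using one service curve in each block, whose backlog is at most that of the code for all counts $\mathbf r$ and all $u$.

*Proof.* Fix counts $\mathbf r$ for the first $k-1$ blocks, and let $c_1,\dots,c_d$ be what the code sends in block $k$. For a uniformly random set $\mathcal Z$ of $z$ slots, define
$$f(z)=H(c_{\mathcal Z}\mid\mathcal Z,Y^{k-1}),\qquad g_u(z)=H(c_{\mathcal Z}\mid \mathcal Z,Y^{k-1},s_1,\dots,s_u),$$
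and interpolate linearly.

Both functions vanish at zero and are nondecreasing and concave [12]. Indeed, reveal the slots in a uniformly random order. The $z$-th increment is the conditional entropy of the $z$-th slot given the previous ones, and this is nonincreasing in $z$. Also $f(1)\le1$, so $f$ is a service curve. It does not depend on $u$, and the policy uses it after counts $\mathbf r$.

Write $h=h_{\mathbf r}(u)$. The difference $f(z)-g_u(z)$ is the information that $z$ slots give about $s_1,\dots,s_u$, so it is at most $h$. For $z\ge r>0$, concavity gives
$$g_u(r)\ge\frac rz\,g_u(z)\ge\frac rz\,[f(z)-h]^+ .$$
Therefore
$$h_{(\mathbf r,r)}(u)=h-f(r)+g_u(r)\ge\Phi_f(h,r).$$

For $u\le A_k$, the policy's backlog follows $\Phi_f$ exactly, and $\Phi_f$ is monotone in $h$. For $u>A_k$, each of the two backlogs equals its value at $A_k$ plus $u-A_k$. The theorem follows by induction on $k$. ∎

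**Corollary 1.** Consider finitely many requirements of the form "$s_u$ is delivered on every pattern with counts $\mathbf r$." Some code, for some $\ell$, meets them all if and only if the following linear system has a nonnegative solution:
$$\sum_{i,y}\frac{b_{\mathbf r}(i,y)}{y}\le1,\qquad \sum_y b_{\mathbf r}(i,y)\le Q_{\mathbf r}(i),$$
$$Q_\emptyset(i)=1,\qquad Q_{(\mathbf r,r)}(i)=Q_{\mathbf r}(i)-\sum_y b_{\mathbf r}(i,y)\min(1,r/y).$$
In addition, $b_{\mathbf r}(i,y)=0$ if $s_i$ is not yet available, and $Q_{\mathbf r}(i)=0$ for $i\le u$ whenever $(\mathbf r,u)$ is a requirement.

*Proof.* The system describes the spreading policies that meet the requirements, so Theorem 1 gives necessity. A feasible system with rational coefficients has a rational solution, which is a code. ∎

**Example 1.** The scheme $[1,0,3,0]$ of [1] has $d=4$. Its first block consists of $s_1$ and three generic combinations of $s_1,s_2,s_3$. Its service curve is $\min(r,3)$, so the dominating policy gives threshold 3 to each of the three packets separately. For $r=1,2,3$, the backlog of $s_1$ improves from $(3/4,1/2,0)$ to $(2/3,1/3,0)$.

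**Remark 1.** Theorem 1 compares backlogs, not delivery probabilities at a fixed $d$. In Example 1 the original scheme sometimes delivers $s_1$ from a single slot, and the policy never does. We make no claim about the fixed-$d$ inter-delivery exponent of [1].

## IV. Random Erasures

### A. The Backlog Game

We now divide sizes and counts by $d$. Let $\mathcal F$ be the set of nondecreasing concave functions on $[0,1]$ with $0\le f(x)\le x$, and define $\Phi_f$ by (2). Let $D(x\|p)$ be the binary divergence in nats, and put
$$\xi(e)=\min\{x\in[0,1]:D(x\|p)\le e\}.$$

**Definition 5 (Backlog Game).** The game with $T$ generations has $T+m-1$ rounds and starts with $h(0)=0$. Round $k$ proceeds as follows.

1. If $k\le T$, set $h(k)=h(k-1)+R$.
2. The source picks $f\in\mathcal F$. The channel then picks $x\in[0,1]$ and pays $D(x\|p)$.
3. Every $h(j)$ defined so far is replaced by $\Phi_f(h(j),x)$.
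4. If $k\ge m$, the backlog $h(k-m+1)$ falls due.

The source wins if every backlog is zero when due, on every play in which the channel pays at most $E$ in total. Let $R_T(E)$ be the largest $R$ at which the source can win.

The maximum exists by Lemma 2 in the Appendix. In a winning play at most $m$ backlogs are nonzero at a time, so the game is a dynamic program on $m$ backlogs and the remaining budget.

### B. The Exact Trade-off

**Theorem 2.** In the setting of Definition 2, for all $m\ge1$, $E>0$ and $T\ge1$,
$$\frac{T}{T+m-1}\,R_T(E)\;\le\;C_m(E)\;\le\;R_T(E).$$
In particular, $C_m(E)=\lim_{T\to\infty}R_T(E)$.

The proof is in the Appendix. It also shows that $dR_T(E)$ is, up to $o(d)$, the largest generation size for which the system of Corollary 1 is feasible on all counts of cost at most $E$.

For $m=1$ the theorem gives the sphere-packing value $\xi(E)$. The natural benchmark for larger $m$ is the uncertainty-focusing bound [3], which is the trade-off of ARQ with immediate feedback. With our batch arrivals it reads
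$$\bar C_m(E)=\inf_{k\ge1}\ \frac{k+m-1}{k}\;\xi\Big(\frac{E}{k+m-1}\Big).$$

**Claim 1.** If $m\ge2$, $E>0$ and $\bar C_m(E)>0$, then $C_m(E)<\bar C_m(E)$.

*Proof.* Since $p-\xi(e)$ is of order $\sqrt e$ for small $e$, the terms approach $p$ from below. The infimum is therefore attained at some $k$. Put $R=\bar C_m(E)$, $j=k+m-1$ and $x=\xi(E/j)=kR/j$. Then $0<x<\min(R,p)$.

Suppose the source wins at rate $R$ with $T=k+1$. Let the channel play $x$ for $j-1$ rounds. A round lowers a backlog by at most $f(x)\le x$, so $h(k)\ge x$ when round $j$ begins.

The channel can afford $x$ again, so the source must pick $f$ with $\Phi_f(h(k),x)=0$. By (2), this forces $h(k)=x$ and $f(z)=x$ for all $z\ge x$.

The channel now plays $p$, which is free. This leaves $h(k+1)\ge(k+1)R-jx=R$. It then plays $x<R$, and the source loses. Thus $R_{k+1}(E)<R$. ∎

### C. A Deadline of Two Blocks

For $m=2$ the game reduces to a scalar recursion.

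**Proposition 1.** Let $0<E<-\ln(1-p)$. For $0\le e\le E$, set $v_0(e)=\xi(e)$ and
$$v_{T+1}(e)=\xi(e)\inf_{\xi(e)\le x\le p}\Big(1-\frac{[R-v_T(e-D(x\|p))]^+}{x}\Big).\tag{3}$$
Then $R\le C_2(E)$ if and only if $v_T(E)\ge0$ for all $T$.

*Proof.* We show by induction that, as long as $v_T(E)\ge0$, the number $v_T(e)$ is the largest backlog due in the current round that the source can handle with budget $e$ and $T$ generations still to arrive. This is clear for $T=0$.

Write $\xi=\xi(e)>0$. A due backlog $h$ requires $\Phi_f(h,\xi)=0$. By (2), this implies $h\le\xi$ and $f(x)\le h+x(1-h/\xi)$ for $x\ge\xi$. The next due backlog is then at least $[R-x(1-h/\xi)]^+$.

The curve $f(x)=\min(h,xh/\xi)+\min(R,x(1-h/\xi))$ clears $h$ and attains this bound for all $x\ge\xi$. Requiring the bound to be at most $v_T(e-D(x\|p))$ gives (3). Plays $x>p$ may be omitted, since they are no worse for the source than $x=p$. Theorem 2 completes the proof. ∎

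**Example 2.** Keep the hypothesis of Proposition 1 and suppose $R\le C_2(E)$. Put $\xi=\xi(E/2)$, and let $v$ be the decreasing limit of $v_T(E/2)$. Taking $x=\xi$ in (3) at budget $E$ gives $R\le\xi+v$. Taking $x=p$ at budget $E/2$ gives $v\le\xi(1-(R-v)/p)$. Hence
$$C_2(E)\le2\xi-\xi^2/p .$$
For $p=0.6$ and $E=2D(0.2\|0.6)$, no code exceeds throughput $1/3$, whereas $\bar C_2(E)=0.4$.

## V. Arbitrary Erasures

### A. The Optimal Lag

**Definition 6 (Deadline Policy).** Give $s_u$ the deadline $t_u=\lceil\tau(u)\rceil+w$. In block $k$, its *slack* is $t_u-X_{k-1}$ and its threshold is the smaller of its slack and $d$. Serve the available unfinished packets in order until the slots are full. The last packet served may be served only in part.

Near its deadline, a packet thus gets a share equal to its remaining size divided by its remaining time. Rules of this kind appear in speed scaling [13].

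**Theorem 3.** Let $d\ge2$ and $0<\epsilon\le1/3$, and put
$$w_0=\frac{\ln(1/\epsilon)-\ln\ln(1/\epsilon)}{\ln\big(d/(d-1)\big)}.$$
In the setting of Definition 3,
$$w_0-3d\;\le\; w^*(\epsilon,d)\;\le\; w_0+11d .$$
The deadline policy attains the upper bound. The lower bound holds already for a stored stream.

The proof is in the Appendix. The leading term has a simple source. If only one slot of a block arrives, a code that would waste nothing in a full block can reduce a backlog by a factor of at best $1-1/d$.

### B. Codes on Whole Packets

The schemes of [1] send linear combinations of whole packets. In the worst case this restriction is exponentially costly.

**Claim 2.** Let $\epsilon\le1/2$. If codes that send linear combinations of whole packets achieve lag $w$ for a stored stream over every horizon, then $w\ge(d-1)/\epsilon-d-2$.

*Proof.* Let $F$ be the rank of the received combinations, and put $\sigma=F-\alpha(X_k-w)$. Initially $\sigma=\alpha w$, and the lag guarantee forces $\sigma>-1$ throughout.

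The channel works in cycles. While some slot of the coming block would not by itself reveal the first undecoded packet, the channel passes only that slot. If the cycle starts with $\sigma\le\alpha w$, the lag guarantee limits this phase to $t<w+2$ blocks.

Then comes a block in which every slot would reveal that packet. Modulo what the receiver knows, all $d$ combinations are multiples of it. The channel passes the whole block, and the rank grows by only one.

Over the cycle, $\sigma$ changes by at most $\epsilon(w+2+d)-(d-1)$. If this is negative, repeating the cycle drives $\sigma$ below $-1$. ∎

### C. Long Deadlines under Random Erasures

Theorem 3 also bounds the gap in Claim 1.

**Corollary 2.** Fix $0<R<p$, and let $\theta>0$ solve $1-p+pe^{-\theta}=e^{-\theta R}$. As $m\to\infty$, the supremum of the exponents achievable at throughput $R$ is $m\theta R+O(\ln m)$.

Here $\theta R$ is the immediate-feedback exponent per slot. Block-wise feedback therefore costs at most $O(\ln m)$ of the $m$ periods before the deadline.

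## VI. Concluding Remarks

### A. Major Implications

With long packets and block-wise feedback, the design of a point-to-point streaming code reduces to scheduling. The only decision in each block is one concave curve, and the only coding needed is a Reed–Solomon code on fragments of a single packet. For the metrics studied here, mixing packets brings no gain, while splitting them can bring an exponential one.

### B. Future Perspectives

We have not optimized the packet length, and the best lag for a fixed $\ell$ is open. So are the additive constant in Theorem 3 and the true order of the error term in Corollary 2.

Theorem 1 uses the fact that all earlier erasures are known when a block begins. It does not cover feedback with a sliding delay, or multicast, where mixing packets is known to help [1].

## Appendix

### A. Proof of Theorem 2

Put $n=T+m-1$. The *cost* of counts $\mathbf r$ over $n$ blocks is $\sum_kD(r_k/d\,\|p)$. By the method of types [14, Ch. 11], counts of cost $c$ have probability between $(d+1)^{-n}e^{-dc}$ and $e^{-dc}$.

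**Lemma 2.** Suppose that for every $\eta>0$ the source has a strategy that keeps all due backlogs at most $\eta$. Then it can win.

*Proof.* The set $\mathcal F$ is compact in the uniform norm. A strategy assigns an element of $\mathcal F$ to each history, so the strategies form a compact product space. On a fixed play, each backlog is a continuous function of finitely many coordinates. The strategies that achieve $\eta$ thus form a nonempty closed set. These sets are nested, so they have a common point. ∎

A strategy that wins at rate $R-\eta$ leaves due backlogs of at most $T\eta$ at rate $R$. Hence the maximum in Definition 5 is attained.

**Lemma 3.** Suppose that for all $E'<E$ and $\eta>0$ there are arbitrarily large $d$ with the following property. Some code for $T$ generations of $\lfloor Rd\rfloor$ packets has all due backlogs at most $\eta d$ on all counts of cost at most $E'$. Then $R\le R_T(E)$.

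*Proof.* Fix $\eta\in(0,1)$ and take $E'=(1-\eta/2)E$. Replace the code by the policy of Theorem 1.

When the channel plays $x_k$ in the game, the source reports to the policy the integer $r_k$ nearest to $d((1-\eta)x_k+\eta p)$. It plays the policy's service curves, rescaled to $[0,1]$. The function $D(\cdot\|p)$ is convex and uniformly continuous, so for large $d$ the reported counts cost at most $E'$.

We have $|x_k-r_k/d|\le\eta+1/d$, and $\Phi_f$ is 1-Lipschitz in both arguments. Each due backlog in the game is therefore at most $\eta+n(\eta+2/d)$. Now apply Lemma 2. ∎

**Converse.** Let $(R,E)$ be achievable. By averaging, there are $T$ consecutive generations whose probabilities of lateness sum to at most $e^{-d(E-o(1))}$.

Fix all other generations, and the erasures before the first of these $T$, at values that do not increase this sum. The transmissions before that generation are then constants. What remains is a code for $T$ generations over $n$ blocks.

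Given any counts of cost at most $E'<E$, its conditional error probability is at most
$$(d+1)^n e^{-d(E-E'-o(1))}\to0 .$$
Given the counts, the patterns are distributed as in Definition 1. By Fano's inequality the due backlogs are $o(d)$, uniformly over these counts. Lemma 3 gives $R\le R_T(E)$.

**Achievability.** Take a winning strategy at rate $R_T=R_T(E)$. Replace each of its curves by the linear interpolation at multiples of $1/d$. This lowers the curve between grid points and preserves it at them. By (2), it cannot increase $\Phi_f(h,r/d)$.

By Lemma 1 and Corollary 1, there is then a code $\mathcal C$ for $T$ generations of $\lfloor R_Td\rfloor$ packets that meets every deadline on all counts of cost at most $E$. A run of $\mathcal C$ *fails* if its counts cost more than $E$. This has probability at most $(d+1)^ne^{-dE}$.

Let $R<TR_T/n$. Use packets $Jn+1$ times as long as those of $\mathcal C$, and divide every slot into $Jn+1$ lanes. In each block start $J$ runs of $\mathcal C$, each occupying one lane for $n$ blocks. From block $T$ onward, $JT$ runs accept new data in every block. For large $J$ and $d$,
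$$JT\lfloor R_Td\rfloor\ge(Jn+1)\lfloor Rd\rfloor,$$
so these runs can carry a whole generation.

The remaining lane serves a repair queue. The first $T-1$ generations join this queue directly. When a failed run ends, its $O(d)$ short packets join it too. In each block the lane repeats the packet at the head of the queue, which succeeds with probability at least $p$. Each failure thus keeps the queue busy for $O(d)$ blocks on average.

Generation $k$ can be late only if the queue is busy in block $k+m-1$, or a run active in that block fails. Hence $P_{\rm late}\le O(d)(d+1)^ne^{-dE}$. ∎

### B. Proof of Theorem 3

Put $\rho=1-1/d$ and $L=\ln(1/\epsilon)$. Then $\rho^{w_0}=\epsilon L$ and $1\le d\ln(1/\rho)\le\ln4$.

**Converse.** We show that, for a stored stream and every integer $t\ge0$,
$$\alpha w+1\ge t\,(\alpha-\epsilon\rho^{-t}).\tag{4}$$
Take $t=\lfloor w_0\rfloor$. Then $\epsilon t\rho^{-t}\le w_0/L\le d$, so (4) gives $w\ge t-(d+1)/\alpha\ge w_0-3d$.

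Suppose (4) fails, and choose $\eta>0$ with
$$\alpha t-\alpha w-1>(\epsilon t+\eta)\rho^{-t}.$$
By Theorem 1 we may assume that the source uses service curves. Let $F$ be the sum of $f(r)$ over the blocks so far, and put $\sigma=F-\alpha(X_k-w)$. By (2), $h(u)\ge u-F$. The lag guarantee therefore forces $\sigma>-1$ at all times. Initially $\sigma=\alpha w$.

The channel works in cycles, each starting with $\sigma\le\alpha w$. In step $i=0,1,\dots$ of a cycle, it inspects the curve $f$ that the source is about to use.

- If $d-f(d)>\epsilon(i+d)+\eta$, it passes the whole block and ends the cycle.
- Otherwise it passes one slot.

When a cycle ends at step $i$, the change in $\sigma$ is at most $i+f(d)-\alpha(i+d)<-\eta$.

Suppose a cycle that starts at clock time $X$ passes $t$ single slots. Then packet $u=\lfloor\alpha(X+t-w)\rfloor$ must have been delivered. Let $h_i$ be its backlog before step $i$, so that $h_0\ge u-F>\alpha t-\alpha w-1$. Taking $z=d$ in (2) gives
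$$h_{i+1}\ge\rho h_i-\frac{d-f(d)}d\ge\rho h_i-\frac{\epsilon(i+d)+\eta}{d}.$$
The identities
$$\sum_{i<t}\rho^{-i-1}\,\frac{i+d}{d}=t\rho^{-t},\qquad \sum_{i<t}\frac{\rho^{-i-1}}{d}=\rho^{-t}-1$$
now give $\rho^{-t}h_t\ge h_0-(\epsilon t+\eta)\rho^{-t}>0$. This contradicts delivery.

So every cycle ends within $t$ blocks and lowers $\sigma$ by more than $\eta$. After a bounded number of cycles $\sigma\le-1$, which is impossible. This proves (4).

**Achievability.** Run the deadline policy with $w=\lceil w_0\rceil+10d$. All its sizes are rational, so it is a code over any finite horizon.

Put $\vartheta=\rho^{w-7d}\le e^{-3}\epsilon L$. Since $\epsilon L\le1/e$ and $w_0\ge Ld/(2\ln4)$, we have
$$e^{3/2}\vartheta\le1,\qquad e^{3/2}\vartheta d\le\epsilon(w-5d).\tag{5}$$

We use the following terms.

- The *demand* of an unfinished packet is its outstanding size divided by its threshold.
- An unfinished packet is *urgent* if its slack is at most $d$.
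- Packet $u$ is *covered* in a block if the available packets with index at most $u$ have total demand at most one. All of them are then served in full.
- A packet with share $a$ and threshold $y$ *wastes* $a[r-y]^+$ in a block with count $r$. It shrinks by $ar$ minus this waste. Only urgent packets waste anything.

By (1), the deadlines are strictly increasing integers. Also, a packet that is unavailable in block $k$ has $\tau(u)>X_k$.

Put $\psi_i=r_i(r_i-1)/(2d^2)\le r_i/(2d)$. The power series of the logarithm gives
$$1-r_i/d\le\rho^{r_i}e^{-\psi_i}.\tag{6}$$
Let $\Psi_k$ be the sum of $\psi_i$ over the blocks with $X_{i-1}\ge X_{k-1}-w+5d$ and $X_i\le X_{k-1}-d$. We prove the following statement by induction on $k$.

> $(P_k)$ In block $k$, every urgent packet has positive slack and demand at most $(\vartheta/d)e^{-\Psi_k}$.

Under $(P_k)$, the urgent packets have total demand at most $\vartheta\le1/2$. They are served in full, with threshold equal to slack, so none misses its deadline. The induction therefore proves the theorem.

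No packet is urgent in block 1. Assume $(P_1),\dots,(P_k)$. Steps 1 and 2 concern blocks up to $k$.

*Step 1: consecutive blocks with $Z$ receptions in total waste at most $d+\epsilon Z$.*

Urgent packets have distinct slacks. Block $i$ therefore wastes at most
$$\frac\vartheta d\,e^{-\Psi_i}\,\frac{r_i(r_i-1)}2=d\vartheta\,\psi_ie^{-\Psi_i}.$$
Consider a group of blocks $j,\dots,j'$ with $X_{j'-1}-X_{j-1}\le w-5d$. For $i$ in the group, the blocks among $j,\dots,i$ that are omitted from $\Psi_i$ have at most $3d$ receptions in total. Hence $\Psi_i\ge\psi_j+\dots+\psi_i-3/2$, and the group wastes at most
$$e^{3/2}d\vartheta\sum_{i=j}^{j'}\psi_ie^{-(\psi_j+\dots+\psi_i)}\le e^{3/2}d\vartheta\int_0^\infty e^{-z}\,dz=e^{3/2}d\vartheta .$$
Consecutive blocks with $Z$ receptions split into at most $1+Z/(w-5d)$ such groups. Now use (5).

*Step 2: packet $u$ is available and covered in every block $i$ with $X_{i-1}\ge\tau(u)+4d$.*

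Let $k_1$ be the first block in which $u$ is both available and covered, or $k+1$ if there is none. Let $j<k_1$ be the last earlier block in which $u$ is covered, or $0$ if there is none. Then $A_j<u$. After block $j$, the first $A_j$ packets have backlog at most $d$.

In blocks $j+1,\dots,k_1-1$, the slots are filled entirely by packets with index at most $u$. With $Z=X_{k_1-1}-X_j$, Step 1 and (1) give
$$Z-(d+\epsilon Z)\le d+u-A_j\le d+\alpha(\tau(u)-X_j).$$
Since $\alpha\ge2/3$, this gives $X_{k_1-1}\le\tau(u)+3d$. If $k_1=k+1$, there is nothing more to prove.

Otherwise $h(u)\le d$ at the start of block $k_1$, and it never increases afterwards. While $h(u)>d/2$, a block with count $r$ lowers it by at least $r/2$. There are two cases.

- If $u$ is covered, the reduction is at least $h(u)r/d$.
- If not, non-urgent packets with index at most $u$ fill at least half of each slot, and they waste nothing.

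So $h(u)\le d/2$ after $d$ further receptions. From then on the total demand up to $u$ is at most $1/2+\vartheta\le1$, and $u$ is covered.

*Step 3: $(P_{k+1})$ holds.*

Let $u$ be urgent in block $k+1$. Its slack is positive, since otherwise it would have finished in the block where its slack ran out.

Let $i_0\le k$ be the last block in which its slack $s$ exceeded $d$. Let $Q$ be its outstanding size at the start of that block, and let $r=r_{i_0}$. Then $X_{i_0-1}\ge t_u-2d\ge\tau(u)+w-2d$, so $u$ is covered in block $i_0$ by Step 2. Its demand in the next block is
$$\frac{Q(1-r/d)}{s-r}\le\frac Qd .$$
The demand stays constant after that, because the outstanding size and the slack shrink by the same factor.

By Step 2, $u$ was served in full with threshold $d$ in every block of
$$I=\{i<i_0:X_{i-1}\ge\tau(u)+4d\}.$$
These blocks have at least $w-7d$ receptions in total. By (6), $Q\le\vartheta\exp(-\sum_{i\in I}\psi_i)$.

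Finally, $X_k<t_u\le X_k+d$ and $\tau(u)\le t_u-w$. It follows that $I$ contains every block counted in $\Psi_{k+1}$. This proves $(P_{k+1})$. ∎

### C. Proof of Corollary 2

The definition of $\theta$ says that
$$D(x\|p)\ge\theta(R-x)\quad\text{for all }x\in[0,1],\tag{7}$$
with equality at a single point $x^*\in(0,R)$.

For the upper bound, choose $k$ of order $m$ so that $x=kR/(k+m-1)$ is within $O(1/m)$ of $x^*$. If $(R,E)$ is achievable, then $R\le R_k(E)$. The channel therefore cannot afford to play less than $x$ in all $k+m-1$ rounds. Hence
$$E\le(k+m-1)D(x\|p)=(m-1)\theta R+O(1/m).$$

For the lower bound, let $m$ be large. Put $\epsilon=1/m$, $R_1=R(1+1/m)$ and $R_2=R_1/(1-\epsilon)$, and let $\theta_2$ be the root belonging to $R_2$. Apply Theorem 3 to generations of $\lfloor R_1d\rfloor$ packets. The lag is $w\le cd\ln m$ for an absolute constant $c$.

If generation $k$ is late, then by (1) some $j<k$ satisfies
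$$r_{j+1}+\dots+r_{k+m-1}<(k-j)R_2d+w .$$
By (7) at rate $R_2$, such counts cost more than $E=\theta_2\big((m-1)R_2-c\ln m\big)$.

Lemma 3 gives $R_T(E)\ge R_1$ for every $T$, so $C_m(E)\ge R_1>R$ by Theorem 2. The root $\theta$ is a smooth function of the rate, so $E=m\theta R-O(\ln m)$. ∎
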